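# Sharp Rank Thresholds for Local Minimizers in Low-Rank Matrix Optimization Over an Affine Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a twice continuously differentiable, strongly convex function with condition number $\kappa$ over the matrices of rank at most $r$ that satisfy $l$ affine equations. We determine how large $r$ must be for local minimizers to carry global guarantees, without any constraint qualification. Let $1\le k\le r$, and let both matrix dimensions be at least $r+k$. Every local minimizer of every such problem is at least as good as all feasible matrices of rank at most $k$ if and only if
$$r\ge k+\max_{1\le c\le k}\{\lfloor l/c\rfloor+(\kappa^2-1)c\}.$$
Suppose next that the problem without the rank constraint has a solution of rank at most $k$. For $l\ge1$ and $r\ge 2l+8k+12$, the critical condition number for spurious local minimizers is exactly $2\sqrt{(r-\lfloor (l-1)/k\rfloor)/k}$. In this range, a single affine equation lowers the known unconstrained threshold $1+2\sqrt{r/k}$ by exactly one. For smaller $r\ge k+l$ we obtain bounds that differ by one constraint, and for $r<k+l$ spurious minimizers occur already at $\kappa=1$. All the counterexamples are nondegenerate least-squares problems.

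## 1 Introduction

The subject of this paper is the problem
$$
\min_{X\in\mathbb R^{m\times n}} f(X)\quad\text{s.t.}\quad \langle A^i,X\rangle=b_i,\ i=1,\dots,l,\qquad \operatorname{rank}(X)\le r, \tag{rank-MOA}
$$
where $m\ge n>r$. We write the equations as $\mathcal A(X)=b$, their nonempty solution set as $\mathcal L$, and the set of matrices of rank at most $r$ as $\mathbb R(r)$. The $A^i$ may be linearly dependent. Throughout, $f$ is twice continuously differentiable and
$$
\|\Xi\|^2\le \nabla^2 f(Z)(\Xi,\Xi)\le\kappa\|\Xi\|^2\qquad\text{for all } Z,\Xi\in\mathbb R^{m\times n}. \tag{1.1}
$$
After scaling, this covers every smooth strongly convex objective with condition number at most $\kappa$. Let $X^*$ be the minimizer of $f$ on $\mathcal L$, and put $f^*=f(X^*)$.

Li, Xiu and Luo [6] developed optimality conditions for the rank-MOA. For convex $f$, their Theorem 3.1(ii) shows that an F-stationary point of rank less than $r$ is a global minimizer. At a point of rank $r$, it gives optimality only among feasible matrices that stay within the same row and column spaces. Li and Luo [5] enlarged this comparison set to the feasible matrices that stay within the same row space, and Yang, Gao and Yuan [11] developed the second-order geometry of the feasible set. We ask how far the conclusion at rank $r$ can be improved. When does a local minimizer beat *all* feasible matrices of a given rank $k$, and when is it a global minimizer?

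Both questions have sharp answers when $l=0$. For the first, the threshold is $r\ge\kappa^2k$, from the work of Liu and Barber [7] and of Ha, Liu and Barber [3]. For the second, if $\operatorname{rank}(X^*)\le k\le r$, spurious local minimizers are absent for $\kappa<1+2\sqrt{r/k}$ and can occur above this value. This is due to R. Y. Zhang [12] for positive semidefinite matrices and to McRae and Zhang [8] for rectangular ones; see also T. Zhang [13]. These theorems do not extend to $l\ge1$ by penalization, because the condition number diverges with the penalty parameter. For semidefinite programs with $l$ equations, a smooth feasible set and a generic *linear* cost, a rank of about $\sqrt{2l}$ removes spurious minimizers [2], and this is essentially optimal [10]. To our knowledge, no threshold accounting for both $\kappa$ and $l$ has been available for the rank-MOA.

Our first result is that local minimizers always beat all feasible matrices of rank at most $k$ if and only if
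$$
r\ \ge\ k+\max_{1\le c\le k}\big\{\lfloor l/c\rfloor+(\kappa^2-1)c\big\}. \tag{1.2}
$$
For the Frobenius distance this reads $r\ge k+l$. In general, the right side is within one of $\max\{k+l+\kappa^2-1,\ \kappa^2k+l/k\}$.

Our second result concerns problems with $\operatorname{rank}(X^*)\le k$. For $l\ge1$ and $r\ge2l+8k+12$, the critical condition number is
$$
2\sqrt{R/k},\qquad\text{where } R:=r-\lfloor (l-1)/k\rfloor. \tag{1.3}
$$
Below this value $X^*$ is the only local minimizer, and above it there are counterexamples. The first equation therefore has a special role: it lowers the threshold from $1+2\sqrt{r/k}$ to $2\sqrt{r/k}$. After that, every $k$ further equations cost one unit of rank. The positive results need no constraint qualification, and the counterexamples fit in any dimensions $m\ge n\ge r+k$.

Section 2 constructs a multiplier with controlled singular values at every local minimizer, provided $l<r$. Section 3 derives the global guarantees. Section 4 gives the matching lower bounds, and Section 5 concludes.

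We use $\|\cdot\|$ for the Frobenius norm and $E_{ij}$ for the matrix units. The sum of the $k$ largest squared singular values of $M$ is denoted by $\|M\|_{(k)}^2$. Block diagonal matrices $\operatorname{Diag}(\cdot)$ are padded with zeros to size $m\times n$. The Lagrangian is $L(X,y)=f(X)+\langle y,\mathcal A(X)-b\rangle$. We always assume $1\le k\le r$.

## 2 Multipliers at Local Minimizers

We begin with some standard facts. The Eckart–Young theorem can be written as
$$
\|Y\|^2-2\langle M,Y\rangle\ge-\|M\|_{(k)}^2\qquad\text{whenever }\operatorname{rank}(Y)\le k. \tag{2.1}
$$

Let $Z$ have rank $r$. In its singular bases, $Z=\operatorname{Diag}(\Sigma,0)$ with $\Sigma$ invertible. The tangent space $\mathrm T(Z)$ of $\mathbb R(r)$ consists of the matrices with zero lower right block, and $\mathrm N(Z)$ is its orthogonal complement. Near $Z$, the set $\mathbb R(r)$ is parametrized by
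$$
\Xi=\begin{bmatrix}P&B\\ C&0\end{bmatrix}\ \longmapsto\ Z(\Xi)=\begin{bmatrix}\Sigma+P&B\\ C&C(\Sigma+P)^{-1}B\end{bmatrix}.
$$
If $\phi$ is twice continuously differentiable and $\nabla\phi(Z)\in\mathrm N(Z)$, Taylor's formula gives
$$
\phi(Z(\Xi))=\phi(Z)+\tfrac12Q_\phi(\Xi)+o(\|\Xi\|^2),\qquad
Q_\phi(\Xi):=\nabla^2\phi(Z)(\Xi,\Xi)+2\langle\nabla\phi(Z),\Xi Z^\dagger\Xi\rangle, \tag{2.2}
$$
where $Z^\dagger$ is the Moore–Penrose inverse. The next lemma is well known; compare [5].

**Lemma 2.1.**

(i) *Let $Z$ be a local minimizer of $\phi$ on $\mathbb R(r)$. If $\operatorname{rank}(Z)<r$, then $\nabla\phi(Z)=0$. If $\operatorname{rank}(Z)=r$, then $\nabla\phi(Z)\in\mathrm N(Z)$ and $Q_\phi\ge0$ on $\mathrm T(Z)$.*

(ii) *Let $X\in\mathcal L$ have rank $r$, and let $\nabla_XL(X,y)\in\mathrm N(X)$. If $Q_{L(\cdot,y)}$ is positive definite on $\mathrm T(X)\cap\ker\mathcal A$, then $X$ is a strict local minimizer of the rank-MOA.*

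**Proof.** (i) If $\operatorname{rank}(Z)<r$, every line through $Z$ with a rank-one direction lies in $\mathbb R(r)$, and these directions span the space. The other case follows from the parametrization and (2.2).

(ii) Suppose that feasible points $X(\Xi_\nu)\ne X$ tend to $X$ and have objective value at most $f(X)$. Feasibility gives $\mathcal A(\Xi_\nu)=O(\|\Xi_\nu\|^2)$. Hence any cluster point of $\Xi_\nu/\|\Xi_\nu\|$ lies in $\mathrm T(X)\cap\ker\mathcal A$. By (2.2), the form $Q_{L(\cdot,y)}$ is nonpositive there, a contradiction. ∎

The following proposition is our main tool. Its proof combines the penalty method for second-order conditions at abnormal points [1] with the directions used to compute Morse indices in low-rank approximation [4]. For $l=0$, part (i) is the gradient bound of [3].

**Proposition 2.1.** *Let $l<r$, and let $X$ be a local minimizer of the rank-MOA. Then there are $y\in\mathbb R^l$, orthonormal bases $(u_i)$ of $\mathbb R^m$ and $(v_i)$ of $\mathbb R^n$, and numbers $\sigma_1\ge\dots\ge\sigma_r\ge0$ and $g_1\ge\dots\ge g_{n-r}\ge0$ such that*
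$$
X=\sum_{i=1}^r\sigma_iu_iv_i^\top,\qquad G:=\nabla_XL(X,y)=-\sum_{j=1}^{n-r}g_j\,u_{r+j}v_{r+j}^\top. \tag{2.3}
$$
*Moreover, with $D_{ij}:=(u_{r+j}v_i^\top+u_iv_{r+j}^\top)/\sqrt2$, the following hold.*

(i) *At most $l$ pairs $(i,j)$ satisfy $g_j>\kappa\sigma_i$.*

(ii) *Let $l\ge1$ and $\theta>\kappa$. Let $\mathcal P$ be a set of $l$ pairs, each satisfying $g_j>\theta\sigma_i$. Then there is $D\in\operatorname{span}\{D_{ij}:(i,j)\in\mathcal P\}$ with*
$$
\mathcal A(X+D)=0\qquad\text{and}\qquad(\theta-\kappa)\|D\|^2\le\kappa\|X\|^2.
$$

**Proof.** Choose a closed ball centered at $X$ in which $X$ is optimal. For $\nu\in\mathbb N$, let $X_\nu$ minimize
$$
\phi_\nu(Z)=f(Z)+\tfrac\nu2\|\mathcal A(Z)-b\|^2+\|Z-X\|^4
$$
over the intersection of this ball with $\mathbb R(r)$. Since $\phi_\nu(X_\nu)\le f(X)$, every cluster point $\bar X$ is feasible and satisfies $f(\bar X)+\|\bar X-X\|^4\le f(X)$. Hence $X_\nu\to X$, and for large $\nu$ the point $X_\nu$ is a local minimizer of $\phi_\nu$ on $\mathbb R(r)$.

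Put $G_\nu=\nabla\phi_\nu(X_\nu)$. By Lemma 2.1(i), the pair $X_\nu,G_\nu$ has a representation of the form (2.3). We mark its ingredients with a superscript $\nu$. If $G_\nu\neq0$, then $X_\nu$ has rank $r$.

On $\ker\mathcal A$, the Hessian of $\phi_\nu$ at $X_\nu$ is bounded above by $\kappa_\nu:=\kappa+12\|X_\nu-X\|^2$, and $\kappa_\nu\to\kappa$. Suppose $G_\nu\ne0$, and let
$$
\Xi=\alpha X_\nu+\sum_{i,j}\xi_{ij}D^\nu_{ij}\in\ker\mathcal A .
$$
Then $\Xi\in\mathrm T(X_\nu)$, and direct computation gives $2\langle G_\nu,\Xi X_\nu^\dagger\Xi\rangle=-\sum_{i,j}(g_j^\nu/\sigma_i^\nu)\xi_{ij}^2$. The $D_{ij}^\nu$ are orthonormal and orthogonal to $X_\nu$. Thus $Q_{\phi_\nu}(\Xi)\ge0$ implies
$$
\sum_{i,j}\Big(\frac{g_j^\nu}{\sigma_i^\nu}-\kappa_\nu\Big)\xi_{ij}^2\le\kappa_\nu\,\alpha^2\|X_\nu\|^2. \tag{2.4}
$$

The span of any $l+1$ of the $D_{ij}^\nu$ contains a nonzero element of $\ker\mathcal A$. By (2.4) with $\alpha=0$, at most $l$ pairs satisfy $g_j^\nu>\kappa_\nu\sigma_i^\nu$. This is also true when $G_\nu=0$. In particular $g_1^\nu\le\kappa_\nu\sigma_{r-l}^\nu$, so the sequence $G_\nu$ is bounded.

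Pass to a subsequence along which all ingredients of the representation converge, and let $G=\lim G_\nu$. The difference $G_\nu-\nabla f(X_\nu)$ is an element of the range of $\mathcal A^*$ plus a term tending to zero. Hence $G=\nabla_XL(X,y)$ for some $y$, which gives (2.3). Strict inequalities in the limit also hold for large $\nu$, so (i) follows.

For (ii), take $\nu$ so large that $\theta>\kappa_\nu$ and $g_j^\nu>\theta\sigma_i^\nu$ on $\mathcal P$. Then $G_\nu\ne0$. The span of $X_\nu$ and the $D_{ij}^\nu$ with $(i,j)\in\mathcal P$ has dimension $l+1$, so it contains a nonzero element of $\ker\mathcal A$. By (2.4), its coefficient $\alpha$ is nonzero. Scale this element to the form $X_\nu+D_\nu$. Then (2.4) gives $(\theta-\kappa_\nu)\|D_\nu\|^2\le\kappa_\nu\|X_\nu\|^2$. Any cluster point $D$ of $D_\nu$ has the required properties. ∎

From now on, put $h_j=g_j/\kappa$, with $h_j=0$ for $j>n-r$. Part (i) implies
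$$
h_j\le\sigma_{r-\lfloor l/j\rfloor}\qquad\text{for all } j\ge1. \tag{2.5}
$$
Indeed, if this failed, all pairs $(i,j')$ with $i\ge r-\lfloor l/j\rfloor$ and $j'\le j$ would satisfy $g_{j'}>\kappa\sigma_i$. There are $j(\lfloor l/j\rfloor+1)>l$ such pairs.

For $r\ge k+l$ and $1\le c\le k$, define
$$
\rho_c(l):=\max_{1\le d\le c}\ \frac{d}{r-k+d-\lfloor l/d\rfloor},\qquad \rho(l):=\rho_k(l).
$$
Each denominator is at least $d$. Note that $\rho(0)=k/r$.

**Lemma 2.2.** *Let $r\ge k+l$ and $1\le c\le k$. In the setting of Proposition 2.1,*
$$
\sum_{j=1}^c h_j^2\le\rho_c(l)\sum_{i=k-c+1}^r\sigma_i^2 .
$$

**Proof.** Fix $t\ge0$, and let $d$ be the number of indices $j\le c$ with $h_j^2>t$. If $d\ge1$, then (2.5) gives $\sigma_i^2>t$ for all $i\le r-\lfloor l/d\rfloor$. The number of these indices that exceed $k-c$ is
$$
r-\lfloor l/d\rfloor-k+c\ \ge\ r-\lfloor l/d\rfloor-k+d\ \ge\ d/\rho_c(l).
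$$
Thus, for every $t\geq 0$,
$$
\#\{j\le c:h_j^2>t\}\le\rho_c(l)\,\#\{i>k-c:\sigma_i^2>t\}.
$$
Integrating over $t$ proves the claim. ∎

## 3 Global Optimality Conditions

We first prove a variational inequality. For $l=0$ its constant is $\kappa$ times the relative concavity $\frac12\sqrt{k/r}$ of hard thresholding, as computed in [7]. The way we use it in Theorem 3.2(i) also follows [7].

**Theorem 3.1.** *Let $r\ge k+l$, and put $\eta=\frac\kappa2\sqrt{\rho(l)}$. If $X$ is a local minimizer of the rank-MOA and $Y\in\mathcal L$ has rank at most $k$, then*
$$
\langle\nabla f(X),X-Y\rangle\le\eta\,\|X-Y\|^2 .
$$

**Proof.** Take $G$ from Proposition 2.1. Since $X-Y\in\ker\mathcal A$ and $\langle G,X\rangle=0$,
$$
\langle\nabla f(X),X-Y\rangle=-\langle G,Y\rangle. \tag{3.1}
$$
By (2.3), the singular values of $M=X-G/(2\eta)$ are the numbers $\sigma_i$ and $h_j/\sqrt{\rho(l)}$. Hence, for some $0\le c\le k$,
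$$
\|M\|_{(k)}^2=\sum_{i\le k-c}\sigma_i^2+\frac1{\rho(l)}\sum_{j\le c}h_j^2\le\|X\|^2 .
$$
The inequality is trivial for $c=0$ and follows from Lemma 2.2 otherwise. Now (2.1) yields
$$
\|X-Y\|^2+\eta^{-1}\langle G,Y\rangle=\|X\|^2+\|Y\|^2-2\langle M,Y\rangle\ge0 .
$$
Together with (3.1), this completes the proof. ∎

**Theorem 3.2.** *Let $r\ge k+l$, and let $X$, $Y$ and $\eta$ be as in Theorem 3.1.*

(i) *If $\kappa^2\rho(l)\le1$, which is equivalent to (1.2), then $f(X)\le f(Y)$.*

(ii) *If $1\le\kappa^2\rho(l)<4$, then*
$$
f(X)-f^*\le\Big(\frac{\eta}{1-\eta}\Big)^2\big(f(Y)-f^*\big).
$$

(iii) *If $\kappa^2\rho(l)<4$ and $\operatorname{rank}(X^*)\le k$, then $X^*$ is the only local minimizer of the rank-MOA.*

**Proof.** Strong convexity and Theorem 3.1 give
$$
f(X)-f(Y)\le(\eta-\tfrac12)\|X-Y\|^2 ,
$$
which proves (i).

For (ii), put $\alpha=\sqrt{f(X)-f^*}$ and $\beta=\sqrt{f(Y)-f^*}$. Strong convexity on $\mathcal L$ gives $\|X-X^*\|\le\sqrt2\,\alpha$ and $\|Y-X^*\|\le\sqrt2\,\beta$. Since $\eta\ge\frac12$, we obtain $\alpha^2-\beta^2\le(2\eta-1)(\alpha+\beta)^2$. Hence $(1-\eta)\alpha\le\eta\beta$.

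For (iii), apply (i) or (ii) with $Y=X^*$ to get $f(X)\le f^*$. ∎

Section 4 shows that part (i) is exact, and that part (iii) becomes false if $\rho(l)$ is replaced by any number smaller than $\rho(l-1)$. This leaves a gap of one constraint, which we now close for large $r$. The idea is that if all $l$ equations are used to block descent directions, Proposition 2.1(ii) supplies an additional test direction.

**Theorem 3.3.** *Let $l\ge1$, $r\ge2l+8k+12$ and $\operatorname{rank}(X^*)\le k$, and let $R$ be as in (1.3). If $\kappa^2<4R/k$, then $X^*$ is the only local minimizer of the rank-MOA.*

**Proof.** We have $r\ge R\ge l+8k+13$, so $R\ge22$ and $R>8k$. Increasing $\kappa$ preserves (1.1), so we may assume
$$
32\le\kappa^2<4R/k .
$$
For $1\le d\le k-1$ we have $d(1-d/k)\ge\frac12$. Since $r-k\ge2l$, it follows that $(r-k)(1-d/k)\ge l/d$, or equivalently
$$
r-k+d-l/d\ \ge\ rd/k\qquad(1\le d\le k-1). \tag{3.2}
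$$

Write $Y=X^*$, and suppose that $X\ne Y$ is a local minimizer. We use the notation of Proposition 2.1 and put
$$
\Delta=X-Y,\qquad W=\nabla f(X)-\nabla f(Y)-\Delta,\qquad M=X-G/2 .
$$
The function $f-\frac12\|\cdot\|^2$ is convex with a $(\kappa-1)$-Lipschitz gradient. By cocoercivity [9, Theorem 2.1.5],
$$
\langle W,\Delta\rangle\ge\|W\|^2/(\kappa-1).
$$
Since $\nabla f(Y)\perp\ker\mathcal A$, identity (3.1) gives $-\langle G,Y\rangle=\|\Delta\|^2+\langle W,\Delta\rangle$. In particular $G\ne0$, so $\sigma_{r-l}>0$ by (2.5). Expanding $\|\Delta\|^2$, we also obtain
$$
\|X\|^2+\frac{\|W\|^2}{\kappa-1}+\|Y\|^2-2\langle M,Y\rangle\le0. \tag{3.3}
$$

*Step 1: the $k$ largest singular values of $M$ come from $G$.* Suppose that they consist of $k-c$ of the $\sigma_i$ and $c$ of the $g_j/2$. By (2.1) and (3.3), $\|X\|^2\le\|M\|_{(k)}^2$, that is,
$$
S:=\sum_{i>k-c}\sigma_i^2\le\frac{\kappa^2}4\sum_{j\le c}h_j^2 .
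$$
Here $S>0$ because $r-l>k$, so $c\neq0$. If $1\le c\le k-1$, then $\rho_c(l)\le k/r$ by (3.2). Lemma 2.2 would then give $S\le\frac{\kappa^2k}{4r}S<S$. Therefore $c=k$, and
$$
h:=h_k>0,\qquad \|X\|^2\le\gamma:=\frac14\sum_{j\le k}g_j^2 .
$$

*Step 2: this inequality is almost tight.* Define $\varepsilon\in[0,1]$ by $\min\{\sigma_R,h\}^2=(1-\varepsilon)h^2$. For $t\ge0$, let
$$
p(t)=\#\{i:\sigma_i^2>t\},\qquad d(t)=\#\{j\le k:h_j^2>t\}.
$$
By (2.5), we have $h\le h_1\le\sigma_1$, and $p(t)\ge r-\lfloor l/d(t)\rfloor$ whenever $d(t)\ge1$. There are four ranges of $t$.

- If $t<(1-\varepsilon)h^2$, then $d(t)=k$ and $p(t)\ge R$.
- If $(1-\varepsilon)h^2\le t<h^2$, then $d(t)=k$ and $p(t)\ge r-\lfloor l/k\rfloor\ge R-1$.
- If $h^2\le t<\sigma_1^2$, then $d(t)\le k-1$ and $p(t)\ge Rd(t)/k+1$. This is clear for $d(t)=0$ and follows from (3.2) otherwise.
- If $t\ge\sigma_1^2$, then $p(t)=d(t)=0$.

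Integrating over $t$ and using $R/k>\kappa^2/4$, we get
$$
\|X\|^2\ge\frac Rk\sum_{j\le k}h_j^2-\varepsilon h^2+(\sigma_1^2-h^2)>\gamma-\varepsilon h^2+(\sigma_1^2-h^2).
$$
Combining this with Step 1, and noting that $p(t)\ge R-1$ for $t<h^2$, we conclude that
$$
\varepsilon>0,\qquad \sigma_1^2<2h^2,\qquad \gamma-\|X\|^2<\varepsilon h^2,\qquad \|X\|^2\ge(R-1)h^2. \tag{3.4}
$$

*Step 3: two error terms are small.* Let $\Pi$ be the orthogonal projection onto
$$
\mathcal T=\{Z:u_i^\top Zv_j=0\text{ for all } i,j>r\}.
$$
Then $X\in\mathcal T$ and $G\perp\mathcal T$, and $Y-\Pi Y$ has rank at most $k$. Applying (2.1) to $Y-\Pi Y$ and $-G/2$ gives
$$
\|Y\|^2-2\langle -G/2,Y\rangle\ge\|\Pi Y\|^2-\gamma .
$$
By (3.4) and $\kappa^2\ge32$, we have $2\sigma_1<2\sqrt2\,h\le g_k/2$. Hence $\|2X-G/2\|_{(k)}^2=\gamma$, and (2.1) gives
$$
\|Y\|^2-2\langle 2X-G/2,Y\rangle\ge-\gamma .
$$
Averaging these two inequalities and inserting the result into (3.3), we obtain
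$$
\frac{\|W\|^2}{\kappa-1}+\frac{\|\Pi Y\|^2}{2}\le\gamma-\|X\|^2<\varepsilon h^2 .
$$
By the Cauchy–Schwarz inequality,
$$
(\|W\|+\|\Pi Y\|)^2\le(\kappa+1)\,\varepsilon h^2. \tag{3.5}
$$

*Step 4: the test direction.* Put $\theta=\kappa/(1-\varepsilon/2)$. Since $\varepsilon>0$, we have $\sigma_R=\sqrt{1-\varepsilon}\,h<(1-\varepsilon/2)h$. Thus $g_j\ge\kappa h>\theta\sigma_i$ for all $R\le i\le r$ and $j\le k$. There are $(r-R+1)k\ge l$ such pairs. Proposition 2.1(ii) therefore provides $\Xi=X+D\in\mathcal T\cap\ker\mathcal A$ with $D\perp X$ and
$$
\|\Xi\|^2\le\Big(1+\frac{\kappa}{\theta-\kappa}\Big)\|X\|^2=\frac2\varepsilon\|X\|^2 .
$$
Now $\langle\nabla f(X),\Xi\rangle=\langle G,\Xi\rangle=0$ and $\langle\nabla f(Y),\Xi\rangle=0$. Hence $\langle W+\Delta,\Xi\rangle=0$, which gives
$$
\|X\|^2=\langle X,\Xi\rangle=\langle\Pi Y-W,\Xi\rangle .
$$
By (3.5), $\|X\|^4\le(\kappa+1)\varepsilon h^2\cdot\frac2\varepsilon\|X\|^2$. With (3.4), this yields
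$$
R-1\le2(\kappa+1)<4\sqrt R+2 .
$$
This is false for $R\ge22$, and the proof is complete. ∎

**Remark 3.1.** Suppose that $X\in\mathcal L$ has rank $r$, that $\nabla_XL(X,y)\in\mathrm N(X)$, and that $Q_{L(\cdot,y)}\ge0$ on $\mathrm T(X)\cap\ker\mathcal A$. Then (2.4) holds at $X$ itself, and so do the conclusions of Proposition 2.1. The results of this section therefore also apply to such second-order stationary points.

## 4 Lower Bounds

We call a local minimizer $X$ *nondegenerate* if it satisfies the hypotheses of Lemma 2.1(ii) and the projections of the $A^i$ onto $\mathrm T(X)$ are linearly independent. The last condition is Assumption 2.1 of [6].

**Theorem 4.1.** *Let $m\ge n\ge r+k$ and $\kappa\ge1$. In each case below, there is an instance of the rank-MOA with at most $l$ equations and a quadratic objective satisfying (1.1) that has a nondegenerate strict local minimizer $X$ with the stated property.*

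(i) *If (1.2) fails, some feasible $Y$ of rank $k$ satisfies $f(Y)<f(X)$.*

(ii) *If $l\ge1$, $r\ge k+l$ and $\kappa^2\rho(l-1)>4$, then $\operatorname{rank}(X^*)=k$ and $X\ne X^*$. The condition on $\kappa$ holds in particular when $\kappa^2>4R/k$.*

(iii) *If $r<k+l$, then $\operatorname{rank}(X^*)=k$ and $X\ne X^*$, and the objective can be taken to be $\frac12\|Z-X^*\|^2$.*

We prove the three parts by three constructions. The first two use the diagonal pattern familiar from the unconstrained examples in [7, 8, 12], and they share the following setup.

Given integers $1\le c\le k$ and $0\le a\le r-k+c$, put $p=r-k+c-a$. Split $\{1,\dots,r+c\}$ into consecutive blocks $B_1,B_2,B_3,B_4$ of sizes $k-c,\ p,\ a,\ c$. For $\varepsilon>0$ and a diagonal matrix $H$, let
$$
X=\operatorname{Diag}(I,I,\varepsilon I,0),\qquad
f(Z)=\frac12\sum_i(Z_{ii}-H_{ii})^2+\frac\kappa2\sum_{i\ne j}Z_{ij}^2 .
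$$
Then $X$ has rank $r$ and $f$ satisfies (1.1). Impose the $ac$ equations
$$
Z_{ji}=0\qquad(j\in B_4,\ i\in B_3), \tag{4.1}
$$
possibly together with others. Suppose that some multiplier $y$ gives
$$
\nabla_XL(X,y)=-g\operatorname{Diag}(0,0,0,I)\qquad\text{with } 0<g<\kappa. \tag{4.2}
$$
For $\Xi\in\mathrm T(X)\cap\ker\mathcal A$, the equations (4.1) remove all terms containing $1/\varepsilon$ from (2.2). Therefore
$$
Q_{L(\cdot,y)}(\Xi)=\sum_i\Xi_{ii}^2+\kappa\sum_{i\ne j}\Xi_{ij}^2-2g\sum_{j\in B_4}\ \sum_{i\in B_1\cup B_2}\Xi_{ji}\Xi_{ij}\ \ge\ \min\{1,\kappa-g\}\,\|\Xi\|^2 .
$$
By Lemma 2.1(ii), $X$ is a strict local minimizer.

**Weighted approximation with prescribed zeros.** Suppose that (1.2) fails, and choose $c$ with $r<k+\lfloor l/c\rfloor+(\kappa^2-1)c$. Let $a=\min\{\lfloor l/c\rfloor,\ r-k+c\}$. Then $ac\le l$ and $p<\kappa^2c$. Choose $0<g<\kappa$ and $\varepsilon>0$ with $p+a\varepsilon^2<cg^2$, and set
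$$
H=\operatorname{Diag}(I,I,\varepsilon I,gI),\qquad Y=\operatorname{Diag}(I,0,0,gI).
$$
Use only the equations (4.1). Then (4.2) holds with $y=0$. The constraint matrices are distinct matrix units in $\mathrm T(X)$, so $X$ is nondegenerate. The matrix $Y$ is feasible and has rank $k$, and
$$
2f(Y)=p+a\varepsilon^2<cg^2=2f(X).
$$
This proves Theorem 4.1(i).

**Recovery with one weighted trace equation.** Assume the hypotheses of (ii). Choose $c$ attaining the maximum in $\rho(l-1)$, and let $a=\lfloor(l-1)/c\rfloor$. Then $p\ge1$ and $\kappa^2>4p/c$. Choose $\varepsilon$ so small that
$$
\tau:=\sqrt{(p+a\varepsilon^2)/c}<\kappa/2,
$$
and set
$$
H=\operatorname{Diag}(I,0,0,\tau I),\qquad A^0=\operatorname{Diag}(0,I,\varepsilon I,\tau I).
$$
Add the equation $\langle A^0,Z\rangle=c\tau^2$ to (4.1). This gives $ac+1\le l$ equations, and both $X$ and $H$ satisfy them. Hence $X^*=H$, which has rank $k$ and differs from $X$. Moreover,
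$$
\nabla f(X)-A^0=-2\tau\operatorname{Diag}(0,0,0,I),
$$
so (4.2) holds with $g=2\tau$. The projection of $A^0$ onto $\mathrm T(X)$ is diagonal and nonzero, so $X$ is nondegenerate. Finally, the term $d=k$ in the definition of $\rho$ shows that $\rho(l-1)\ge k/R$. This proves Theorem 4.1(ii).

**Frobenius projection.** Let $r<k+l$, and put $a=r-k$, so that $a+1\le l$. With $B=\{k,\dots,r-1\}$, which has $a$ elements, define
$$
X=5\sum_{i<k}E_{ii}+\varepsilon\sum_{i\in B}E_{ii}+E_{rr},\qquad
H=5\sum_{i<k}E_{ii}+E_{rr}+E_{r,r+1}+E_{r+1,r}+E_{r+1,r+1}.
$$
These matrices have ranks $r$ and $k$. Let $f(Z)=\frac12\|Z-H\|^2$, and put
$$
g=\|X-H\|^2=3+a\varepsilon^2,\qquad A^0=X-H+gE_{r+1,r+1}.
$$
Impose the equations
$$
\langle A^0,Z-X\rangle=0,\qquad Z_{r+1,i}=0\quad(i\in B).
$$
Since $\langle A^0,X-H\rangle=g-g=0$, the matrix $H$ is feasible, and so $X^*=H$. Also $\nabla f(X)-A^0=-gE_{r+1,r+1}\in\mathrm N(X)$, which defines the multiplier $y$.

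For $\Xi\in\mathrm T(X)\cap\ker\mathcal A$, the first equation reads $\Xi_{r,r+1}+\Xi_{r+1,r}=\varepsilon\sum_{i\in B}\Xi_{ii}$. Hence $4\,\Xi_{r,r+1}\Xi_{r+1,r}\le a\varepsilon^2\|\Xi\|^2$, and
$$
Q_{L(\cdot,y)}(\Xi)=\|\Xi\|^2-\frac{2g}5\sum_{i<k}\Xi_{r+1,i}\Xi_{i,r+1}-2g\,\Xi_{r+1,r}\Xi_{r,r+1}
\ \ge\ \Big(1-\frac g5-\frac{ga\varepsilon^2}2\Big)\|\Xi\|^2 .
$$
The coefficient is positive for small $\varepsilon$. Only $A^0$ has a nonzero $(r,r+1)$ entry among the constraint matrices, and the others are distinct matrix units in $\mathrm T(X)$. Thus $X$ is a nondegenerate strict local minimizer, which proves Theorem 4.1(iii). ∎

We now collect the upper and lower bounds. Fix $m\ge n\ge r+k$, and consider the instances with at most $l$ equations and $\operatorname{rank}(X^*)\le k$. Let $\kappa^*$ be the infimum of those $\kappa\ge1$ for which one of these instances satisfies (1.1) and has a local minimizer other than $X^*$. Theorems 3.2, 3.3 and 4.1 give the following.

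**Corollary 4.1.** *Let $l\ge1$.*

(i) *If $k\le r<k+l$, then $\kappa^*=1$.*

(ii) *If $r\ge k+l$, then $2/\sqrt{\rho(l)}\le\kappa^*\le2/\sqrt{\rho(l-1)}$. The two bounds agree if the maximum defining $\rho(l)$ is attained at some $d$ that does not divide $l$.*

(iii) *If $r\ge2l+8k+12$, then $\kappa^*=2\sqrt{(r-\lfloor(l-1)/k\rfloor)/k}$.*

For example, take $k=10$ and $\kappa=10.5$. Without equations, the least rank that excludes spurious local minimizers is $226$, by [8]. With one equation it is $276$, and with fifty equations it is $280$.

**Remark 4.1.** Assuming generic data does not improve (1.2). In the first construction, $X$ is nondegenerate. The constraint matrices are also linearly independent elements of the tangent space at $Y$ to the manifold of rank-$k$ matrices. By the implicit function theorem, the local minimizer and the better rank-$k$ point both persist under all small perturbations of $H$, the $A^i$ and $b$. So for the Frobenius distance, $l-1$ extra units of rank are insufficient on an open set of data. This contrasts with the generic $\sqrt{2l}$ threshold for linear semidefinite programs [2].

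## 5 Conclusions

For strongly convex objectives, the restricted optimality obtained in [6] at points of rank $r$ can be strengthened at local minimizers to a comparison with all feasible matrices of rank at most $k$. Condition (1.2) is exactly what this requires. When the convex problem has a solution of rank at most $k$, we have also found the exact critical condition number for $l\ge1$ and $r\ge2l+8k+12$.

For $k+l\le r<2l+8k+12$, the critical value is in general determined only between the two bounds of Corollary 4.1(ii). We have not decided what happens at $\kappa=\kappa^*$ when $r\ge k+l$. Finally, the guarantees require $l\le r-k$, so they do not cover the Hankel and low-rank representation models of [6]. Theorem 4.1(iii) shows that this restriction cannot be relaxed in terms of $r$, $k$, $l$ and $\kappa$ alone. Guarantees for those models must use further structure of their constraints or objectives.
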